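\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\be}{\mathbf e}
\newcommand{\sR}{\mathsf R}
\newcommand{\ep}{\epsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Threshold for the Control of Squeezing in a Phonon Bath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine when a bounded modulation $0\le u(t)\le a$ of the spring constant of an oscillator can overcome the noise of a heat bath. The system is harmonic, classical or quantum, with continuous spectrum in finitely many bounded bands. Under regularity and nondegeneracy conditions on its susceptibility, the answer changes at the stiffness $a_*$ which binds a localized mode. For $a<a_*$ the variance of the oscillator has a positive floor, however long the control acts. For $a>a_*$ it can be made arbitrarily small, and the oscillator together with all the bath modes coupled to it is approximately controllable: any linear canonical transformation of finitely many observables can be realized in mean square. For a pinned crystal $\mathbb Z^d$ one has $a_*=2d(1-p_d)$, where $p_d$ is P\'olya's return probability, so an arbitrarily weak control suffices exactly when $d\le2$.
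\end{abstract}

\section{Introduction}

In this paper we ask how far the noise of a harmonic oscillator can be reduced by modulating its spring constant while it remains attached to a heat bath. The question comes from Bloch and Rojo [2000], who treated phonon squeezing (Garrett et al.\ [1997]) as an under-actuated bilinear control problem. They computed the decay of squeezing after one pulse in the string model of Lamb [1900], and observed that the driving has to continue if the squeezing is to survive. We allow any modulation $0\le u(t)\le a$, of any duration, and find the values of $a$ for which the control prevails.

For Markovian damping the limits of parametric squeezing are familiar, see Rugar and Gr\"utter [1991] and Bachtold, Moser and Dykman [2022]. They can be evaded by engineering the dissipation (Kronwald, Marquardt and Clerk [2013]). In control theory, finite oscillator chains are known to be controllable from one site (Genoni et al.\ [2012]), and many Schr\"odinger equations are approximately controllable by small controls (Chambrion et al.\ [2009]). These results need discrete spectrum. With continuous spectrum there are results for bound states (Mirrahimi [2009]) and for controls of unlimited amplitude acting on all of space (Beauchard and Pozzoli [2024]).

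The work closest to ours is that of Lonigro [2026], where the frequency of an emitter is a rank-one control and the number of excitations is conserved. There a cyclic control vector gives controllability if the spectrum is discrete. In an infinite waveguide controllability is lost, because the photons escape.

Here we show that in a phonon bath squeezing removes this obstruction, once $a$ exceeds the stiffness $a_*$ needed to bind a localized mode. A single bounded control then steers the whole continuum coupled to the oscillator, including waves which have already left. Below $a_*$ even the variance of the oscillator cannot be brought to zero, whether or not the control can excite a parametric resonance. The hypotheses are (A1)--(A3) of Section 2, with a bounded susceptibility for the negative result. We know of no earlier theorem in which a bounded, local, multiplicative control steers an entire continuum.

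The proof of controllability has three parts. We first squeeze the localized mode by an exponentially large factor with a modulation under which the amplified motion radiates nothing. We then use the amplified motion as a lever on the faint tails which distant waves leave at the oscillator. Finally we store what has been recovered in slow waves at the band edge. That squeezing enhances couplings is an idea of Leroux, Govia and Clerk [2018] and Arenz et al.\ [2020], among others. Non-radiating periodic forcings were found for a Schr\"odinger model by Costin et al.\ [2001], and control by transfer to a memory appears in Burgarth and Giovannetti [2007].

The results concern the exactly harmonic model. The intermediate amplitudes are very large, and we do not propose the controls as laboratory protocols.

\section{The Control Setting}

Let $\mathfrak h$ be a real Hilbert space, $K\ge0$ a bounded self-adjoint operator on it, and $\be$ a unit vector. In mass-weighted coordinates the Hamiltonian of oscillator and bath together is
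\begin{equation}
H=\tfrac12\|p\|^2+\tfrac12\langle x,Kx\rangle+\tfrac12u(t)q^2,\qquad q=\langle\be,x\rangle .
\end{equation}
Modes orthogonal to every $K^j\be$ neither act on $q$ nor feel the control. We discard them, so that $\be$ is cyclic. A \emph{control} is a piecewise continuous function $u:[0,T]\to[0,a]$, where $T$ is arbitrary.

The susceptibility is $\chi(\omega)=\langle\be,(K-\omega^2)^{-1}\be\rangle$, $\Im\omega>0$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The spectrum of $K^{1/2}$ is purely absolutely continuous and is a finite union $\Sigma$ of disjoint compact intervals, the bands. For some $c,j_0>0$ we have $\Im\chi(\omega)\ge c\operatorname{dist}(\omega,\partial\Sigma)^{j_0}$ almost everywhere on $\Sigma$.
\item[(A2)] $\chi$ extends to a continuous map from the closed upper half-plane to the Riemann sphere, $\chi(0)<\infty$, and $\Im\chi(\omega)=O(\omega)$ for real $\omega\to0$.
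\end{itemize}
Thus van Hove singularities are allowed, and an acoustic band must be Ohmic or super-Ohmic. We write $\omega_D=\max\Sigma$.

A \emph{localized mode} for the constant $u>0$ is an eigenvector of $K+u\langle\be,\cdot\rangle\be$ whose frequency $\Omega$ lies outside $\Sigma$. Such frequencies are the roots of $1+u\chi(\Omega)=0$ (see Montroll and Potts [1955]). The infimum $a_*\in[0,\infty)$ of the values of $u$ which have one is therefore given by
\begin{equation}\label{astar}
1/a_*=\sup\{-\chi(\omega):\ \omega>0,\ \omega\notin\Sigma\}.
\end{equation}
For the positive result we also assume
\begin{itemize}
\item[(A3)] For all $u>a_*$ close enough to $a_*$ there is exactly one localized mode.
\end{itemize}
This is automatic for one band. For several bands it says that the first mode does not emerge from two edges at once.

The phase space $E$ consists of the pairs $y=(x,p)$ with
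\[
\|y\|^2=\|x\|^2+\|K^{-1/2}p\|^2<\infty .
\]
It carries the bounded nondegenerate form $\sigma(y,y')=\langle x,p'\rangle-\langle p,x'\rangle$. Since $\chi(0)<\infty$, the vector $b=(0,\be)$ lies in $E$, and $q(y)=\sigma(y,b)$. The equations $\dot x=p$, $\dot p=-Kx-uq\be$ have a bounded symplectic propagator $\Phi_u$ from time $0$ to time $T$. If $\check u(t)=u(T-t)$ and $\sR(x,p)=(x,-p)$, then
\begin{equation}\label{rev}
\Phi_{\check u}=\sR\,\Phi_u^{-1}\sR .
\end{equation}

Let $(\hat x,\hat p)$ be the canonical variables, regarded as random variables in the classical case and as operators in the quantum case. Each $y\in E$ defines an observable $O_y=\langle\hat x,p\rangle-\langle\hat p,x\rangle$, and $O_b$ is the position of the oscillator. In both cases the control carries $O_y$ to $O_{\Phi_u^{-1}y}$.

We start from the equilibrium state of the whole system with $u=0$. A mode then has mean energy $\mathcal E(\omega)=k_B\Theta$ in the classical case ($\Theta>0$), and $\mathcal E(\omega)=\frac{\hbar\omega}2\coth\frac{\hbar\omega}{2k_B\Theta}$ in the quantum case ($\Theta\ge0$). Hence
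\begin{equation}\label{ms}
\langle O_y^2\rangle\le\mathcal E(\omega_D)\|y\|^2 .
\end{equation}
The best squeezing available is
\[
\cN(a)=\inf\{\langle q^2(T)\rangle:\ T\ge0,\ 0\le u\le a\}.
\]

\begin{theorem}\label{below}
Assume (A1), (A2) and that $\chi$ is bounded. If $a<a_*$, then $\cN(a)>0$.
\end{theorem}

\begin{theorem}\label{above}
Assume (A1)--(A3) and $a>a_*$. Let $(y_i)$ and $(y_i')$ be two finite linearly independent families in $E$, of the same size, with $\sigma(y_i,y_j)=\sigma(y_i',y_j')$ for all $i,j$. For every $\delta>0$ there is a control such that
\[
\|\Phi_uy_i-y_i'\|<\delta\quad\text{for all }i .
\]
The same statement holds with $\Phi_u^{-1}$ in place of $\Phi_u$. In particular $\cN(a)=0$.
\end{theorem}

The statement for $\Phi_u^{-1}$ follows from the one for $\Phi_u$ by (\ref{rev}). To get $\cN(a)=0$, take $y_1=b$ and $y_1'=\delta b$ and use (\ref{ms}). For the same reason, controllability fails in the situation of Theorem \ref{below}.

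Theorem \ref{above} says that the commutation relations are the only constraint on the evolution of finitely many independent observables. One may squeeze, entangle or exchange any finitely many modes of the bath, or run their free motion backwards. The control does not depend on the temperature. The approximation is in mean square for the chosen observables. We make no claim about the norm distance between states of the entire infinite system.

\section{Squeezing Below the Threshold}

In this section we obtain an explicit noise floor. The argument combines the sector inequality behind the circle criterion (Zames [1966]) with the sensitivity integral of Bode [1945]. We write $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$. The symmetrized equilibrium spectrum of $q$ is $S(\omega)=2\mathcal E(|\omega|)\Im\chi(\omega)/\omega$.

\begin{proposition}\label{floor}
Let $\chi$ be bounded, and let $\Lambda>0$ be such that $W=1+a\Re\chi+\Lambda S\ge0$ on $\mathbb R$. Then
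\begin{equation}\label{bode}
\cN(a)\ge\frac1{2\pi\Lambda}\int_{-\infty}^\infty\log\bigl(1+a\Re\chi+\Lambda S\bigr)\,d\omega .
\end{equation}
\end{proposition}

\begin{proof}
Let $g$ be the free response function, so that $g=0$ for $t<0$, $|g(t)|\le t$ for $t\ge0$, and $\hat g=\chi$. Extend $\check u$ by zero, and define $D$ and $f$ by the Volterra equation
\[
D=g-g*f,\qquad f=\check uD .
\]
If $q^0$ is the uncontrolled motion, then $q^0=q+g*(uq)$. Substitution gives
\[
\int_0^Tf(t)q^0(T-t)\,dt=\int_0^Tg(t)\check u(t)q(T-t)\,dt=q^0(T)-q(T).
\]
With $U=1-\hat f$ we therefore have $\langle q^2(T)\rangle=\frac1{2\pi}\int S|U|^2$.

The function $\hat D=\chi U$ lies in $L^1\cap L^2$, and $\int\hat D=2\pi D(0)=0$. By Plancherel's theorem,
\begin{equation}\label{sector}
\frac1{2\pi}\int\bigl(|\hat f|^2+a\Re\chi\,|U|^2\bigr)d\omega=\int(\check u^2-a\check u)D^2\,dt\le0 .
\end{equation}
Put $w_\rho=\rho^2/(\rho^2+\omega^2)$. Since $|f(t)|\le Ct$, we have $\hat f(i\rho)=O(\rho^{-2})$. Also $U$ is bounded and holomorphic in the upper half-plane. So, as $\rho\to\infty$,
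\[
\int w_\rho\hat f=\pi\rho\hat f(i\rho)\to0,\qquad
\int w_\rho\log|U|\ge\pi\rho\log|U(i\rho)|\to0 .
\]
Now
\[
\log W+2\log|U|\le W|U|^2-1=|\hat f|^2-2\Re\hat f+(a\Re\chi+\Lambda S)|U|^2 .
\]
Integrate this against $w_\rho$ and let $\rho\to\infty$. The positive part of $\log W$ is integrable, so monotone convergence and (\ref{sector}) give $\int\log W\le2\pi\Lambda\langle q^2(T)\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{below}]
By (\ref{astar}), $1+a\chi\ge1-a/a_*>0$ off the bands, and $\chi(0)>0$. By continuity $1+a\Re\chi$ has a positive lower bound for $|\omega|$ outside some compact subset of the interior of $\Sigma$. On that subset $S$ has a positive lower bound by (A1). Thus $\inf W>0$ for large $\Lambda$. The integral in (\ref{bode}) is then finite, and it increases to $+\infty$ with $\Lambda$.
\end{proof}

The floor can persist at $a=a_*$. Suppose that there is one band, that $\chi$ is bounded, and that
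\begin{equation}\label{edge}
|\chi(\omega)-\chi(\omega_D)|\le C\Im\chi(\omega)\quad\text{for $\omega$ just below }\omega_D .
\end{equation}
For $a=a_*$ and large $\Lambda$ we then have $W\ge S$ just below $\omega_D$, and $W\ge c(\omega-\omega_D)$ just above it. Away from $\pm\omega_D$ the function $W$ is bounded below as before. So $\log W$ is still integrable, and $\cN(a_*)>0$.

\section{Squeezing Without Radiation}

We now begin the proof of Theorem \ref{above}. Choose $u_0\in(a_*,a)$ with exactly one localized mode and with $\chi\ne-1/u_0$ at the band edges. Inside the bands this value is excluded by (A1) and continuity. Choose the unit of time so that the localized frequency is $1$, and put
\[
K_0=K+u_0\langle\be,\cdot\rangle\be,\qquad K_0\psi=\psi,\qquad\|\psi\|=1,\qquad\gamma=\langle\be,\psi\rangle>0 .
\]
The susceptibility of $K_0$ is $\chi/(1+u_0\chi)$. After subtracting the pole term $\gamma^2/(1-\omega^2)$ we are left with a function $\chi_c$ which is bounded in the closed upper half-plane. On the real axis $\Im\chi_c=O(\omega)$.

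Since $K\le K_0\le(1+u_0\chi(0))K$, we may replace $K$ by $K_0$ in the norm of $E$. Then $\cL(x,p)=(p,-K_0x)$ is bounded and skew-adjoint, and $\sigma(y,y')=\langle y,\cL y'\rangle_E$. We use the functional calculus of $\cL$ on the complexification of $E$, extending $\sigma$ bilinearly. With $v=u-u_0$ the system is
\begin{equation}\label{sys}
\dot y=\cL y-v(t)q(y)b .
\end{equation}
Every sufficiently small $v$ is admissible, and we shall use no others.

The localized mode spans a plane $E_b$, with the free solutions
\[
n_1(t)=(\psi\sin t,\ \psi\cos t),\qquad n_2(t)=(-\psi\cos t,\ \psi\sin t),\qquad\sigma(n_1,n_2)=1 .
\]
Let $E_c$ be its orthogonal (and symplectic) complement, $\Pi$ the projection onto $E_c$, and $b_c=\Pi b$. The spectrum of $\cL$ on $E_c$ is $\pm i\Sigma$. We call a family of vectors \emph{regular} if it has the form $m_t(\cL)b_c$, where the functions $m_t$ are holomorphic and uniformly bounded on a fixed neighborhood of $\pm i\Sigma$. We also fix an odd integer $k>\|\cL\|$.

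For small $\ep>0$ and an integer $N\ge1$ consider the envelope
\[
A(t)=\bigl(1+\sin(\ep t/N)\bigr)^N,\qquad0\le t\le T=\pi N/\ep .
\]
It rises from $1$ to $2^N$ on $[0,T/2]$ and returns symmetrically to $1$. Leibniz's rule and the concavity of $\log(1+\sin s)$ give
\begin{equation}\label{env}
|A^{(j)}|\le\ep^jA\quad(j\ge0),\qquad A(t)\ge e^{2\ep t/5}\quad(t\le T/2).
\end{equation}
In particular $\int_0^TA^{-2}\le C/\ep$. In this section all constants, including those in the definition of a regular family, are independent of $\ep$ and $N$.

Averaging theory would not be accurate enough here, since its errors would be multiplied by $2^N$. We construct an exact solution.

\begin{lemma}\label{carrier}
For small $\ep$ there are a smooth control $v_0$ and a corresponding solution $z$ of (\ref{sys}) on $[0,T]$ such that $\Pi z/A$ is regular and
\begin{gather*}
z=A\,(n_1+O(\ep)),\qquad q(z)=A\sin t\,(\gamma+O(\ep)),\\
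v_0=\sin t\,\bigl(\phi(t)A'/A+O(\ep^2)\bigr),
\end{gather*}
where $\phi$ is a fixed even trigonometric polynomial.
\end{lemma}

\begin{proof}
The trigonometric polynomials $\phi_1=\cos t-\cos kt$ and $\phi_2=\sin t-k^{-1}\sin kt$ are divisible by $\sin^2t$. Write $\phi_j=\sum_l\phi_{jl}e^{ilt}$, where $l=\pm1,\pm k$, and put
\[
Z_j(s,t)=\sum_l\phi_{jl}\,e^{ilt}\,s\,(s+il-\cL)^{-1}b .
\]
Then $e^{st}Z_j$ solves $\dot y=\cL y+se^{st}\phi_jb$. The points $\pm i$ are isolated simple eigenvalues of $\cL$, and $\pm ik$ are outside its spectrum. So $Z_j$ is holomorphic near $s=0$. The projections of $b$ on the two eigenspaces are $\frac\gamma2(\mp i\psi,\psi)$, whence $Z_j(0,t)=\frac\gamma2n_j(t)$.

The function $\theta(s)=-q(Z_1(s,0))/q(Z_2(s,0))$ is therefore holomorphic near $0$, with $\theta(0)=0$. Let $Z=\frac2\gamma(Z_1+\theta Z_2)$. The trigonometric polynomial $q(Z(s,t))$ has only odd harmonics and vanishes at $t=0$. It is thus $\sin t$ times a function which is holomorphic in $s$, uniformly in $t$, and equals $\gamma$ at $s=0$.

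The envelope is a finite sum $A=\sum_lA_le^{s_lt}$ with $|s_l|\le\ep$. Define
\[
z=\sum_lA_le^{s_lt}Z(s_l,t)=\sum_{j\ge0}Z^{[j]}(t)A^{(j)}(t),
\]
where the $Z^{[j]}$ are the Taylor coefficients of $Z$ in $s$. They are real and bounded by $C^{j+1}$. By (\ref{env}) we obtain the formula for $z$. The same reasoning applied to $q(Z)/\sin t$ gives the formula for $q(z)$. Applied to the functions $s/(s+il-\lambda)$, uniformly for $\lambda$ near $\pm i\Sigma$, it shows that $\Pi z/A$ is regular. Finally $\dot z=\cL z+F_0b$ with
\[
F_0=\tfrac2\gamma\bigl(A'\phi_1+O(\ep^2A)\phi_2\bigr),
\]
and $v_0=-F_0/q(z)$ has the required form.
\end{proof}

Next we study the other solutions, allowing an additional force $f(t)$:
\begin{equation}\label{forced}
\dot y=\cL y-v_0q(y)b+fb .
\end{equation}
Let $\xi=\sigma(z,n_2)=A(1+O(\ep))$ and introduce the moving coordinates
\[
X=\sigma(y,n_2)/\xi,\qquad P=\sigma(z,y),\qquad Y=\Pi(y-Xz).
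\]
Then
\begin{equation}\label{coord}
y=Xz+\frac{P-\sigma(z,Y)}{\xi}\,n_2+Y,\qquad\sigma(y,y')=XP'-PX'+\sigma(Y,Y').
\end{equation}
Put $\alpha=q(n_2)/\xi=-\gamma\cos t/\xi$ and $\beta=\Pi(b+\alpha z)$. Note that $\alpha=O(1/A)$ and that $\beta$ is regular. We have
\[
q(y)=Xq(z)+r,\qquad r=\alpha P+\sigma(Y,\beta).
\]
With $\Gamma=f-v_0r$, the vector $\tilde y=y-Xz$ obeys $\dot{\tilde y}=\cL\tilde y+\Gamma b-\dot Xz$ and $\sigma(\tilde y,n_2)=0$. Thus (\ref{forced}) becomes
\begin{equation}\label{red}
\dot X=-\alpha\Gamma,\qquad\dot P=fq(z),\qquad\dot Y=\cL Y+\Gamma\beta .
\end{equation}

The next estimates are of the smoothing type introduced by Kato [1966].

\begin{lemma}\label{smooth}
On any interval $[t_1,t_2]\subset[0,T]$, with $L^2$ norms taken over that interval,
\begin{gather}
\|Y(t_2)-e^{(t_2-t_1)\cL}Y(t_1)\|\le C\|\Gamma\|_2,\quad
\|\sigma(Y,\beta)\|_2\le C(\|Y(t_1)\|+\|\Gamma\|_2),\label{kato}\\
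\|\Gamma\|_2\le C\bigl(\|f\|_2+\ep\|P/A\|_2+\ep\|Y(t_1)\|\bigr).\label{gam}
\end{gather}
If $f=0$, the evolution from $t_1$ to $t_2$ is within $C\sqrt\ep$, in operator norm, of the map $(X,P,Y)\mapsto(X,P,e^{(t_2-t_1)\cL}Y)$.
\end{lemma}

\begin{proof}
Cauchy's formula expresses $\beta(t)$ as an integral of the fixed vectors $(\lambda-\cL)^{-1}b_c$ over a fixed contour, with bounded scalar coefficients depending on $t$. We use this together with Duhamel's formula, Minkowski's inequality and $\sigma(\cL y,y')=-\sigma(y,\cL y')$. Then (\ref{kato}) reduces to uniform bounds, from or into $L^2(dt)$, for the maps
\[
\Gamma\mapsto\int\Gamma(t)e^{-t\cL}m(\cL)b_c\,dt,\qquad Y\mapsto\sigma(e^{t\cL}Y,m(\cL)b_c),
\]
and for convolution with $1_{t>0}\,q(e^{t\cL}m(\cL)b_c)$. Here $m$ is independent of $t$, and is holomorphic and bounded on a smaller fixed neighborhood of $\pm i\Sigma$.

The spectral measure of $b_c$ has the bounded density $\Im\chi_c(\omega)/\pi\omega$. So the first two maps are bounded by Plancherel's theorem. The convolution kernel has Laplace transform $q((s-\cL)^{-1}m(\cL)b_c)$, $\Re s>0$. This is bounded away from the spectrum. Near the spectrum it equals
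\[
m(s)\chi_c(is)+q\Bigl(\frac{m(\cL)-m(s)}{s-\cL}\,b_c\Bigr),
\]
which is bounded as well. This proves (\ref{kato}). Since $v_0=O(\ep)$, the definition of $\Gamma$ then gives (\ref{gam}) for small $\ep$.

Now let $f=0$ and take data of size at most $1$. Then $P$ is constant and $\|\Gamma\|_2\le C\sqrt\ep$, which settles the claim for $Y$. In the equation $\dot X=\alpha^2v_0P+\alpha v_0\sigma(Y,\beta)$ the last term contributes at most $C\|\alpha v_0\|_2\le C\sqrt\ep$. Moreover
\[
\alpha^2v_0=\gamma^2\phi(t)\cos^2t\,\sin t\;A'/A^3+O(\ep^2A^{-2}).
\]
The trigonometric factor is odd, so it has a bounded primitive. We have $A'/A^3=O(\ep)$ and $(A'/A^3)'=O(\ep^2A^{-2})$. An integration by parts gives $\int_{t_1}^{t_2}\alpha^2v_0=O(\ep)$.
\end{proof}

\section{Coupling the Localized Mode to the Bath}

In this section we add to $v_0$ a small correction which couples the localized mode to a chosen wave in the bath. We shall need to know how long this takes.

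For $L\ge1$ let $\cA_L$ be the set of $h\in E_c$ of the form $h=m(\cL)b$, where $m$ is entire, real on $\mathbb R$, and satisfies $|m(s)|\le e^L$ for $|s|\le2k$. Then
\begin{equation}\label{class}
e^{t\cL}\cA_L\subset\cA_{L+2k|t|},\qquad\sR\cA_L=\cA_L .
\end{equation}
The union of the $\cA_L$ is a dense linear subspace of $E_c$. Indeed, polynomials are dense in $L^2$ of any finite measure of compact support on $\mathbb R$, so $b$ is cyclic for $\cL$, and $1+\cL^2$ maps $E$ onto $E_c$.

Let $\tau=\pi/2k$ and $I_j=[(j+\frac13)\tau,(j+\frac23)\tau]$. On these intervals $|\sin t|\ge\sin(\tau/3)$. The next lemma says that a wave can be produced by a force which starts late and grows at an arbitrarily small exponential rate.

\begin{lemma}\label{runge}
For each $\kappa>0$ there is $C_\kappa>\tau$ with the following property. For every integer $L\ge1$ and every $h\in\cA_L$ there is a real step function $F$, supported in $[\tau L,C_\kappa L]\cap\bigcup_jI_j$, such that
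\[
|F(t)|\le e^{\kappa t},\qquad\Bigl\|\int F(t)e^{-t\cL}b\,dt-h\Bigr\|\le Ce^{-L}.
\]
\end{lemma}

\begin{proof}
We use the Bernstein--Walsh theorem in the following form. Let $\mathcal K\subset\mathbb C$ be compact with connected complement, and let $\mathcal O\supset\mathcal K$ be open. Then there are $C$ and $\vartheta<1$ such that every bounded holomorphic $g$ on $\mathcal O$ is, on $\mathcal K$, within $C\vartheta^j\sup_{\mathcal O}|g|$ of a polynomial of degree at most $j$. See Ransford [1995], Theorem 6.3.1. The uniformity in $g$ follows from the uniform boundedness principle.

For $F=\sum F_j1_{I_j}$ we have $\int Fe^{-ts}dt=B(s)\sum F_j\zeta^j$, where $\zeta=e^{-\tau s}$ and $B(s)=\int_{I_0}e^{-ts}dt$. The function $B$ has no zeros in $|s|\le2k$. The map $s\mapsto\zeta$ is injective on $|s|<2k$ and sends $[-ik,ik]$ onto a half circle.

Let $\mathcal K$ be the union of this half circle and the disc $|\zeta|\le e^{-\kappa\tau}$. Its complement is connected. Set $g=\zeta^{-L}m(s)/B(s)$ near the half circle and $g=0$ near the disc. Then $|g|\le e^{CL}$ on a neighborhood of $\mathcal K$ which depends only on $\kappa$. Hence there is a polynomial $\wp$ of degree $O_\kappa(L)$ with $|\wp-g|\le e^{-L}$ on $\mathcal K$. By symmetry we may take its coefficients to be real.

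Define the $F_j$ by $\sum F_j\zeta^j=\zeta^L\wp(\zeta)$. Cauchy's estimate on the disc gives $|F_j|\le e^{\kappa\tau j}$. The estimate on the half circle and the spectral theorem give the approximation of $h$.
\end{proof}

For a unit vector $n\in E_b$ and for $h\in E_c$ define the \emph{gate}
\[
G(n,h)y=y+\sigma(y,n)h+\sigma(y,h)n .
\]
It is symplectic, its inverse is $G(n,-h)$, and
\begin{equation}\label{cov}
G(e^{t\cL}n,e^{t\cL}h)\,e^{t\cL}=e^{t\cL}G(n,h),\qquad\sR\,G(n,h)^{-1}\sR=G(\sR n,\sR h).
\end{equation}

\begin{proposition}\label{gate}
Given $R,\delta>0$ there is $C_1$ with the following property. For every $L\ge1$, every unit $n\in E_b$ and every $h\in\cA_L$ with $\|h\|\le R$, there is a control $|v|\le\delta$ of duration $T\le C_1L$ whose propagator satisfies
\[
\|\Phi-e^{T\cL}G(n,h)\|\le\delta .
\]
\end{proposition}

\begin{proof}
By (\ref{class}) and (\ref{cov}) we may assume $n=n_2(0)$, after waiting for a time less than $2\pi$. As $\cA_L$ increases with $L$, we may take $L$ to be a large integer. Constants may now depend on $R$. The symbol $o(1)$ refers to $L\to\infty$ at fixed $\ep$, uniformly in all other choices, and $\approx$ means equality up to $O(\sqrt\ep)+o(1)$.

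\emph{The control.} Take $F$ from Lemma \ref{runge} with $\kappa=\ep/10$. Let $N$ be the least integer with $T/2\ge C_\kappa L+\pi$, and put $t_0=\tau L$. Then $T=O_\ep(L)$, and (\ref{env}) gives
\begin{equation}\label{small}
T^jA(t_0)^{-1/2}=o(1)\quad\text{for every }j .
\end{equation}
The function $y_F(t)=\int_0^te^{(t-s)\cL}F(s)b\,ds$ has norm at most $Ce^{\kappa t}/\kappa$. On $[0,T/2]$ it solves (\ref{forced}) with the force
\[
f_1=\bigl(F+v_0q(y_F)\bigr)1_{[0,T/2]},\qquad|f_1|\le C|\sin t|\,A^{1/4}.
\]
Let $f_2=\sin t\;1_{[T/2-\pi,T/2]}$. For a parameter $|\mu|\le\sqrt\ep$, to be chosen below, we use
\[
v=v_0+w,\qquad w=-(f_1+\mu f_2)/q(z).
\]
The correction $w$ is supported in $[t_0,T/2]$, and $|w|\le CA^{-3/4}$. So $|v|\le C\ep+o(1)$. The controlled equation is (\ref{forced}) with
\begin{equation}\label{fb}
f=-wq(y)=(f_1+\mu f_2)X-wr .
\end{equation}

\emph{The coordinate $X$ is almost constant.} For any force put $\bar f(t)=\sup_{s\le t}|f(s)|$. Since $A$ increases on $[0,T/2]$, (\ref{red}) gives $|P|/A\le|P_0|+CT\bar f$ there, where the subscript $0$ denotes initial data. By Lemma \ref{smooth},
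\begin{equation}\label{crude}
|P|/A+\|Y\|+|r|\le CT^2\bigl(|P_0|+\|Y_0\|+\bar f\bigr)\quad\text{on }[0,T/2].
\end{equation}
Now take the force (\ref{fb}) and data $(X_0,P_0,Y_0)$ of size at most $1$. Lemma \ref{smooth} gives $X(t_0)\approx X_0$. Let $\bar X$ be the maximum of $|X|$ on $[t_0,T/2]$. By (\ref{small})--(\ref{crude}),
\[
\bar f\le CA^{1/4}\bar X+o(1)(1+\bar f).
\]
It follows that, on $[t_0,T/2]$,
\[
1+\bar f\le CA^{1/4}(1+\bar X),\qquad|\dot X|\le CT^2A^{-3/4}(1+\bar X).
\]
Integrating, $\bar X\le C+o(1)(1+\bar X)$, so $\bar X\le C$. With $X_*=X(T/2)$ we obtain on this interval
\[
|X(t)-X_*|\le CT^3A(t)^{-3/4},\qquad|r(t)|\le CT^2A(t)^{1/4}.
\]
Thus $X_*\approx X_0$, and
\[
f=X_*(f_1+\mu f_2)+f_3,\qquad\sup|f_3|\le CT^3A(t_0)^{-1/2}.
\]

\emph{The state at time $T/2$.} We superpose four solutions of (\ref{forced}), and list their coordinates at $T/2$.
\begin{itemize}
\item The unforced solution with the given data has $Y\approx e^{T\cL/2}Y_0$ and $P/A=o(1)$.
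\item The response to $f_1$ is $y_F(T/2)=e^{T\cL/2}h+o(1)$. Since $h\in E_c$, it has $Xz=o(1)$, $Y=e^{T\cL/2}h+o(1)$ and $P/A=O(\ep)+o(1)$.
\item The response to $f_2$ has $P/A=\gamma\pi/2+O(\ep)$ by (\ref{red}), and $\|Y\|\le C$ by Lemma \ref{smooth} on $[T/2-\pi,T/2]$.
\item The response to $f_3$ has $|P|/A+\|Y\|=o(1)$, by (\ref{crude}) and (\ref{small}).
\end{itemize}
At time $T/2$ we therefore have
\begin{equation}\label{mid}
\begin{gathered}
X\approx X_0,\qquad Y\approx e^{T\cL/2}(Y_0+X_0h),\\
P/A=X_*\bigl(\mu\gamma\pi/2+O(\ep)\bigr)+o(1).
\end{gathered}
\end{equation}

\emph{The choice of $\mu$.} The last estimate does not bound $P$, since $A(T/2)=2^N$. Let $y^\sharp$ be the solution with data $(1,0,0)$. For small $\ep$ and large $L$, (\ref{mid}) shows that $P^\sharp(T/2)$ has opposite signs at $\mu=\pm\sqrt\ep$. We choose $\mu$ so that $P^\sharp(T/2)=0$ exactly. For any other solution $y$ the quantity $\sigma(y^\sharp,y)$ is conserved. By (\ref{coord}) this means that $P_0=X^\sharp P+\sigma(Y^\sharp,Y)$ at time $T/2$. With (\ref{mid}) we conclude that
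\[
P(T/2)\approx P_0-\sigma(h,Y_0).
\]

On $[T/2,T]$ we have $f=0$, and the last assertion of Lemma \ref{smooth} applies. At $t=0$ and $t=T$ we have $A=1$, so (\ref{coord}) reads $y\approx Xn_1+Pn_2+Y$. Altogether $e^{-T\cL}\Phi\approx G(n_2(0),h)$ in operator norm. It remains to take $\ep$ small and then $L$ large.
\end{proof}

\begin{corollary}\label{prod}
Given $j,R,\delta$ there is $C_2$ with the following property. Let $M$ be a product of at most $j$ gates, each with $h\in\cA_L$ and $\|h\|\le R$. Then there is a control $|v|\le\delta$ of duration $T\le C_2L$ with $\|\Phi-e^{T\cL}M\|\le\delta$. There is another such control, with its own duration $T$, for which $\|\Phi-Me^{T\cL}\|\le\delta$.
\end{corollary}

\begin{proof}
If a time $t$ has been spent on the earlier factors, we realize the next factor $G(n,h)$ by applying Proposition \ref{gate} to $e^{t\cL}n$ and $e^{t\cL}h$. By (\ref{class}) this takes a time $O(L+t)$. The first claim follows by induction from (\ref{cov}), since the gates have norm at most $1+CR$. For the second, apply the first to $\sR M^{-1}\sR$, with a smaller $\delta$, and reverse the control as in (\ref{rev}).
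\end{proof}

\section{Control of the Heat Bath}

Corollary \ref{prod} leaves a factor $e^{T\cL}$. With continuous spectrum it cannot be removed by recurrence. Nor can it simply be absorbed into $M$, since the duration depends on $M$. We get around this with waves at the band edge, which can be reached in a time of order $\ell$ and keep their shape for much longer.

\begin{lemma}\label{memory}
Let $V\subset\mathfrak h$ be a finite-dimensional subspace containing $\psi$, and let $j\ge1$. For all large integers $\ell$ there are orthonormal vectors $\varphi_1,\dots,\varphi_j\perp V$ such that each of $y=(\varphi_i,0)$ and $y=(0,\varphi_i)$ satisfies
\[
y\in\cA_{C\ell},\qquad\|y\|\le1+2/\omega_D,\qquad\|(\cL^2+\omega_D^2)y\|\le C\ell^{-3/2},
\]
with $C$ independent of $\ell$.
\end{lemma}

\begin{proof}
Let $\nu$ be the spectral measure of $K$ at $\be$, and put $\lambda_D=\omega_D^2$ and $\eta=\ell^{-3/2}$. Let $Q(\lambda)$ be the Chebyshev polynomial of degree $\ell$ evaluated at $\lambda/(\lambda_D-\eta)$. Then $|Q|\le1$ on $[0,\lambda_D-\eta]$, while $Q\ge\frac12\exp(c\ell^{1/4})$ on $J=[\lambda_D-\eta/2,\lambda_D-\eta/4]$.

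Let $j_1=j+\dim V+1$. The vectors $(\wp Q)(K)\be$ with $\deg\wp<j_1$ form a space of dimension $j_1$. We choose the $\varphi_i$ in this space, orthogonal to $V$ and to $\be$.

Suppose that $\max_{[0,\lambda_D]}|\wp|=1$. Rescaling $J$ and using the equivalence of norms on polynomials of bounded degree gives $\int_J\wp^2d\lambda\ge c\eta^{2j_1-1}$. By (A1) the density of $\nu$ on $J$ is at least $c\eta^{j_0}$. Hence $\|(\wp Q)(K)\be\|\ge\exp(c'\ell^{1/4})$ for large $\ell$.

Thus each $\varphi=\varphi_i$ equals $g(K)\be$, where $g$ is a polynomial of degree less than $\ell+j_1$ with $|g|\le\exp(-c'\ell^{1/4})$ on $[0,\lambda_D-\eta]$. Since $\int\lambda^{-1}d\nu=\chi(0)<\infty$, we get
\[
\|K^{-1/2}\varphi\|\le2/\omega_D,\qquad\|(K-\lambda_D)\varphi\|+\|K^{-1/2}(K-\lambda_D)\varphi\|\le C\eta .
\]
Now $K_0\ge K$, the operator $\cL^2$ acts as $-K_0$ on each component, and $K_0\varphi=K\varphi$ because $\varphi\perp\be$. The two norm bounds follow.

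The coefficients of $g$ are at most $e^{C\ell}$, since $|g|\le1$ on $[0,\lambda_D/2]$. Also $K^i\be=g_i(K_0)\be$, where $g_0=1$ and
\[
g_{i+1}(\lambda)=\lambda g_i(\lambda)-u_0\langle\be,g_i(K_0)\be\rangle .
\]
By induction $|g_i|\le(4k^2+u_0)^i$ for $|\lambda|\le4k^2$. So $\varphi=\tilde g(K_0)\be$ with $|\tilde g|\le e^{C\ell}$ on that disc. Finally $(0,\varphi)=\tilde g(-\cL^2)b$ and $(\varphi,0)=\cL\tilde g(-\cL^2)b$. Both lie in $E_c$ because $\varphi\perp\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{above}]
Both families lie in a finite-dimensional symplectic subspace $\cW=E_b\oplus\cW_c$ with $\cW_c\subset E_c$. Let $\dim\cW=2j$. By Witt's theorem there is $M\in Sp(\cW)$ with $My_i=y_i'$. Fix symplectic bases of $E_b$ and $\cW_c$. In what follows $C$ is independent of $\delta$ and $\ell$.

Approximate the basis of $\cW_c$ by vectors in $\bigcup_L\cA_L$ and apply the symplectic Gram--Schmidt process. This gives a symplectic family in $\bigcup_L\cA_L$ within $\delta$ of the basis. Together with $E_b$ it spans a space $\tilde\cW$. Let $\tilde y_i,\tilde y_i'\in\tilde\cW$ have the same coordinates as $y_i,y_i'$. They are within $C\delta$ of these vectors.

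Apply Lemma \ref{memory}, with $V$ spanned by the position and momentum components of the vectors in $\tilde\cW$. The vectors $(\varphi_i,0),(0,\varphi_i)$ form a symplectic basis of a space $\cW_\ell\subset E_c$, which is $\sigma$-orthogonal to $\tilde\cW$. On $\tilde\cW\oplus\cW_\ell$ let $M_1$ exchange the two bases. Let $M_2$ be $M_1$ followed by the matrix of $M$ acting on $\tilde\cW$. Then $M_2M_1\tilde y_i=\tilde y_i'$, and the matrices of $M_1$ and $M_2$ do not depend on $\delta$ or $\ell$.

Consider the one-parameter groups $s\mapsto G(n,sh)$ with $n$ and $h$ in this space. Their generators span the off-diagonal part $\mathfrak p$ of its symplectic Lie algebra, for the splitting into $E_b$ and the complement of $E_b$. The space $\mathfrak p+[\mathfrak p,\mathfrak p]$ is a nonzero ideal, and the algebra is simple. So $\mathfrak p$ generates the algebra, and every element of the connected symplectic group is a finite product of gates (Jurdjevic and Sussmann [1972]).

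Fix such factorizations of the two matrices, and use them to extend $M_1$ and $M_2$ to $E$. The basis vectors are uniformly bounded. Hence the number of gates, the norms of their vectors $h$, and $\|M_1\|,\|M_2\|$ are bounded independently of $\delta$ and $\ell$. For large $\ell$ all these $h$ lie in $\cA_L$ with $L=O_\delta(\ell)$.

We now apply the first control of Corollary \ref{prod} for $M_1$, then wait with $v=0$, and then apply the second control for $M_2$. The waiting time, less than $2\pi/\omega_D$, is chosen so that the total duration satisfies $\omega_DT\in2\pi\mathbb Z$. Then
\[
\|\Phi-M_2e^{T\cL}M_1\|\le C\delta,\qquad T\le C_\delta\ell .
\]
For such $T$ and all real $\omega$ we have $|e^{i\omega T}-1|\le T|\omega^2-\omega_D^2|/\omega_D$. Since $M_1\tilde y_i\in\cW_\ell$, Lemma \ref{memory} gives
\[
\|(e^{T\cL}-1)M_1\tilde y_i\|\le C_\delta\ell^{-1/2}.
\]
As $\|\Phi\|\le C$, we conclude that $\|\Phi y_i-y_i'\|\le C\delta+C_\delta\ell^{-1/2}$. Take $\delta$ small and then $\ell$ large. For small $\delta$ the control $u=u_0+v$ takes its values in $[0,a]$.
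\end{proof}

\section{Crystals and the Lamb Model}

We close with models for which the threshold can be computed.

Consider first the harmonic crystal $K=\omega_0^2-\Delta$ on $\mathbb Z^d$, with $\omega_0>0$, or with $\omega_0=0$ and $d\ge3$. The control acts at the origin, and we keep only the modes coupled to that site. For $d=1$ these are all the even configurations. There is one band, and for $\omega$ in the first quadrant
\[
\chi(\omega)=i\int_0^\infty e^{i(\omega^2-\omega_0^2-2d)t}J_0(2t)^d\,dt .
\]
Recall that $J_0(2t)=(\pi t)^{-1/2}\cos(2t-\pi/4)+O(t^{-3/2})$. Hence $\chi$ is bounded and continuous for $d\ge3$. For $d=1$ and $d=2$ it is continuous apart from finitely many inverse square root or logarithmic singularities, at which $|\chi|\to\infty$.

The density of states of $K$ is the $d$-fold convolution of an arcsine density. It dominates a multiple of the $d$-fold convolution of a uniform density, which gives (A1). When $\omega_0=0$ one has $\Im\chi=O(\omega^{d-2})$. Thus (A1)--(A3) hold.

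Multiplication by $(-1)^{x_1+\dots+x_d}$ exchanges the two band edges. So the supremum in (\ref{astar}) is $\langle\be,(-\Delta)^{-1}\be\rangle$, which is $1/2d$ times the expected number of visits of simple random walk to the origin. If $p_d$ is the return probability of the walk, then
\begin{equation}
a_*=2d\,(1-p_d).
\end{equation}
For $d\le2$ the threshold is zero, and Theorem \ref{above} holds for every $a>0$. For $d=3$ it is about $3.957$. In this case the Bessel asymptotics give
\[
\chi(\omega)=\chi(\omega_D)+c\sqrt{\omega-\omega_D}+O(|\omega-\omega_D|)
\]
with $c$ real and nonzero. So (\ref{edge}) holds, and $\cN(a)$ jumps at $a_*$ from a positive value to zero.

Consider next the string of Lamb [1900], as used by Bloch and Rojo [2000]. Here $\chi=(\omega_0^2-\omega^2-i\eta\omega)^{-1}$, with $\omega_0>0$ and a damping constant $\eta>0$. The spectrum is unbounded, but the proof of Proposition \ref{floor} applies without change. For any $a$ we have $1+a\Re\chi\ge\frac12$ at small and at large $|\omega|$, and $S$ has a positive lower bound in between. Hence $\cN(a)>0$ for every finite $a$.

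Finally, replace the string by an infinite chain of unit masses and springs, in the manner of Rubin [1963]. Let the oscillator at the origin have mass $m>1$ and its own spring constant $V+mu(t)$, where $0<V<4(m-1)$. Then
\[
\chi(\omega)=\frac m{V-(m-1)\omega^2-i\omega\sqrt{4-\omega^2}} .
\]
This function is bounded and satisfies (A1)--(A3) and (\ref{edge}). So $\cN(a)=0$, and the even motions of the chain are controllable in the sense of Theorem \ref{above}, if and only if
\[
V+ma>4(m-1).
\]

In summary, no bounded modulation can squeeze Lamb's oscillator without limit. When the string is made of atoms there is a finite stiffness, the one which binds a localized mode, beyond which the noise can be made arbitrarily small and the waves that carry the squeezing away can be brought back.

\bigskip
\noindent{\bf References}
\begin{description}
\item Arenz, C., D.I. Bondar, D. Burgarth, C. Cormick and H. Rabitz [2020] Amplification of quadratic Hamiltonians, {\it Quantum} {\bf 4}, 271.

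\item Bachtold, A., J. Moser and M.I. Dykman [2022] Mesoscopic physics of nanomechanical systems, {\it Rev. Mod. Phys.} {\bf 94}, 045005.

\item Beauchard, K. and E. Pozzoli [2024] Examples of small-time controllable Schr\"odinger equations, arXiv:2407.05698.

\item Bloch, A.M. and A.G. Rojo [2000] Control of squeezed states, arXiv:cond-mat/0002345.

\item Bode, H.W. [1945] {\it Network Analysis and Feedback Amplifier Design}, Van Nostrand, New York.

\item Burgarth, D. and V. Giovannetti [2007] Full control by locally induced relaxation, {\it Phys. Rev. Lett.} {\bf 99}, 100501.

\item Chambrion, T., P. Mason, M. Sigalotti and U. Boscain [2009] Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 26}, 329--349.

\item Costin, O., R.D. Costin, J.L. Lebowitz and A. Rokhlenko [2001] Evolution of a model quantum system under time periodic forcing: conditions for complete ionization, {\it Comm. Math. Phys.} {\bf 221}, 1--26.

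\item Garrett, G.A., A.G. Rojo, A.K. Sood, J.F. Whitaker and R. Merlin [1997] Vacuum squeezing of solids: macroscopic quantum states driven by light pulses, {\it Science} {\bf 275}, 1638--1640.

\item Genoni, M.G., A. Serafini, M.S. Kim and D. Burgarth [2012] Dynamical recurrence and the quantum control of coupled oscillators, {\it Phys. Rev. Lett.} {\bf 108}, 150501.

\item Jurdjevic, V. and H.J. Sussmann [1972] Control systems on Lie groups, {\it J. Differential Equations} {\bf 12}, 313--329.

\item Kato, T. [1966] Wave operators and similarity for some non-selfadjoint operators, {\it Math. Ann.} {\bf 162}, 258--279.

\item Kronwald, A., F. Marquardt and A.A. Clerk [2013] Arbitrarily large steady-state bosonic squeezing via dissipation, {\it Phys. Rev. A} {\bf 88}, 063833.

\item Lamb, H. [1900] On a peculiarity of the wave-system due to the free vibrations of a nucleus in an extended medium, {\it Proc. London Math. Soc.} {\bf 32}, 208--211.

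\item Leroux, C., L.C.G. Govia and A.A. Clerk [2018] Enhancing cavity quantum electrodynamics via antisqueezing: synthetic ultrastrong coupling, {\it Phys. Rev. Lett.} {\bf 120}, 093602.

\item Lonigro, D. [2026] Rank-one quantum control in infinite dimensions with application to closed waveguides, arXiv:2612.48969.

\item Mirrahimi, M. [2009] Lyapunov control of a quantum particle in a decaying potential, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 26}, 1743--1765.

\item Montroll, E.W. and R.B. Potts [1955] Effect of defects on lattice vibrations, {\it Phys. Rev.} {\bf 100}, 525--543.

\item Ransford, T. [1995] {\it Potential Theory in the Complex Plane}, Cambridge University Press.

\item Rubin, R.J. [1963] Momentum autocorrelation functions and energy transport in harmonic crystals containing isotopic defects, {\it Phys. Rev.} {\bf 131}, 964--989.

\item Rugar, D. and P. Gr\"utter [1991] Mechanical parametric amplification and thermomechanical noise squeezing, {\it Phys. Rev. Lett.} {\bf 67}, 699--702.

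\item Zames, G. [1966] On the input-output stability of time-varying nonlinear feedback systems, Part II, {\it IEEE Trans. Automatic Control} {\bf 11}, 465--476.
\end{description}

\end{document}
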